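# A Short Proof of Competitive Uniformity Testing for Monotone Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a genie, told that the source is either the uniform distribution or a given monotone one, needs $N$ samples to decide which. Acharya, Jafarpour, Orlitsky, and Suresh showed that a single test, told nothing, needs only $\mathcal O(N\sqrt{\log N})$ samples, and that no test improves on this order. We give a short, self-contained proof of both statements. The upper bound uses one pointwise inequality and one second moment, with no binning, simulation, or Poisson sampling.

## 1 INTRODUCTION

Do machines fail more often as they age? Does a disease thin out with distance from a factory? Such questions ask whether a distribution known to be monotone is in fact flat. Some trends show in a few observations and others need many, so it is natural to judge a test against a genie who knows exactly which trend to look for.

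We consider distributions over $[0,1]$. A distribution is *decreasing* if it consists of a non-increasing density $f$ and possibly an atom at $0$. It is *monotone* if it or its reflection about $\frac12$ is decreasing. We write $f$ for the distribution as well, $F$ for its cumulative distribution function, and $u$ for the uniform distribution.

A *test* $t$ maps a sequence of independent samples to `uni` or `non`. It *separates* $f$ from $u$ with $n$ samples if it outputs `non` under $u$ with probability $<\frac13$, and outputs `uni` under $f$ with probability $<\frac13$. The genie's sample complexity $N^*(f)$ is the least $n$ for which some test separates $f$ from $u$. The complexity $N^t(f)$ of a given test is the least sample size from which on it separates $f$ from $u$.

We prove the following theorem of (Acharya et al., 2013). There is a single test $t_s$ such that for every monotone $f\ne u$,
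$$N^{t_s}(f)=\mathcal O\Big(N^*(f)\sqrt{\log (2N^*(f))}\Big),$$
where the factor $2$ only covers the case $N^*(f)=1$. Conversely, for every test $t$ there are monotone $f$, with $N^*(f)$ arbitrarily large, such that
$$N^t(f)=\Omega\Big(N^*(f)\sqrt{\log N^*(f)}\Big).$$

The upper bound is built on the gap between the averages of $f$ to the left and to the right of a point,
$$\delta(x)\stackrel{\text{def}}{=}\frac{F(x)}{x}-\frac{1-F(x)}{1-x}=\frac{F(x)-x}{x(1-x)}.$$
For monotone $f$, both $f(x)$ and $1$ lie between the two averages, so $|f(x)-1|\le|\delta(x)|$. Unlike $f(x)$, the gap has an obvious unbiased estimate. We can therefore base a test directly on
$$\Delta\stackrel{\text{def}}{=}n\int_I\delta(x)^2\,dx,\qquad I\stackrel{\text{def}}{=}\Big[\frac1n,\,1-\frac1n\Big].$$

**Example 1.** *If $f$ is $1+\epsilon$ on the left half and $1-\epsilon$ on the right, then $\epsilon\le\delta\le2\epsilon$ and $\Delta=\Theta(n\epsilon^2)$. If $f$ has an atom of mass $\epsilon$ at $0$ and is otherwise flat, then $\delta(x)=\epsilon/x$ and $\Delta=\Theta(n^2\epsilon^2)$. The genie needs $\Theta(1/\epsilon^2)$ and $\Theta(1/\epsilon)$ samples respectively. In both cases this is where $\Delta$ reaches constant order.*

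One convention deserves comment. (Acharya et al., 2013) define $N^t(f)$ as the *first* sample size at which $t$ succeeds, which agrees with our definition when the errors of $t$ do not increase with $n$. Our upper bound holds under either definition. Their lower-bound proof, like ours, fixes the sample size and then chooses $f$, and our definition records this. For a first success their family would not be hard, since it is so small that a test could devote a separate sample size to each member.

## 2 RELATED WORKS

The closest work is (Acharya et al., 2013), whose proof is the only earlier one we know. Their upper bound passes to Poisson sampling and divides the interval into dyadic bins. It then simulates samples of $f$ from those of its binned version by moving samples between neighboring bins. Finally it combines a $\chi^2$-type statistic with a separate test for each bin, and analyzes them through fourth moments. We keep their idea of a quadratic statistic that stops resolving the distribution very near the endpoints, and need none of these steps.

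Our lower bound uses their construction, one step from each block of scales, and like theirs it follows the second-moment method; see (Ingster and Suslina, 2003). By centering the steps and conditioning on one of the two random alternatives, we reduce their seven-step estimate to a single product bound.

Our tools are classical. Lemma 2 is the standard link between testing and Hellinger distance (Le Cam, 1973). Weighted integrals of the squared empirical process go back to (Anderson and Darling, 1952), and (Csörgő and Horváth, 1988) studied their null distributions for weights as heavy as ours. Multiplying estimates from two halves of a sample is also a known device; see, *e.g.*, (Kim and Ramdas, 2020).

Several works treat neighboring problems. (Woodroofe and Sun, 1999) studied likelihood-based tests of uniformity against monotone densities. (Wei et al., 2017) showed that the squared minimax radius for testing against a monotone mean of a $d$-dimensional standard Gaussian has order $\sqrt{\log d}$. (Blanc et al., 2025) obtained a polylogarithmic competitive ratio for uniformity over a finite domain, against a genie who knows the distribution up to relabeling. The proofs below use no result from any of these papers.

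## 3 PRELIMINARIES

When deciding between densities $p$ and $q$, the two error probabilities of any test sum to at least
$$\int\min(p,q)=1-\frac12\int|p-q|,\tag{1}$$
with equality for the test that picks the larger density.

Let $\rho\stackrel{\text{def}}{=}\int_0^1\sqrt{f(x)}\,dx$. The squared Hellinger distance between $f$ and $u$ is
$$H\stackrel{\text{def}}{=}2-2\rho=\int_0^1\big(\sqrt{f(x)}-1\big)^2dx+(\text{mass of the atom, if any}).$$
It determines the genie's sample complexity up to a constant factor.

**Lemma 2.** *For $f\neq u$,*
$$\frac1{9H}\le N^*(f)\le\Big\lceil\frac3H\Big\rceil.$$

*Proof.* Let $p$ and $q$ be the densities of $n$ samples from $f$ and from $u$ with respect to a common measure, so that $\int\sqrt{pq}=\rho^n$. If $nH\ge3$, then $\int\min(p,q)\le\rho^n\le e^{-nH/2}<\frac13$, so $n$ samples suffice. Conversely, if $n$ samples suffice, then by Equation (1) and the Cauchy–Schwarz inequality,
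$$\frac49<\Big(\int|p-q|\Big)^2\le\int(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le8(1-\rho^n)\le4nH.\qquad\square$$

## 4 UPPER BOUND

### 4.1 Test

The test estimates $\delta$ from each half of the sample and multiplies the two estimates.

> **Test $t_s$**
>
> **Input:** $2n$ samples, $n\ge3$
>
> **Output:** `uni` or `non`
>
> let $F_1,F_2$ be the empirical distribution functions of the two halves
>
> let $\delta_i(x)=\dfrac{F_i(x)-x}{x(1-x)}$, $\quad T=n\displaystyle\int_I\delta_1(x)\,\delta_2(x)\,dx$, $\quad k=\max(\ln n,100)$
>
> if $T>5\sqrt k$ return `non`, else return `uni`

If the number of samples is odd, the last is discarded. With fewer than six samples the output is `uni`.

Reflecting the samples replaces $\delta_i(x)$ by $-\delta_i(1-x)$ for almost every $x$, and leaves $T$ unchanged. Reflection also preserves $N^*(f)$. Hence throughout this section we assume that $f$ is decreasing, allowing $f=u$.

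### 4.2 Bounds on sample complexity

For $0<x<1$, let $a(x)=F(x)/x$ and $b(x)=(1-F(x))/(1-x)$, so that $\delta=a-b$. Since $f$ is decreasing, $b(x)\le f(x)\le a(x)$. Also $1=x\,a(x)+(1-x)\,b(x)$. Therefore
$$|f(x)-1|\le\delta(x),\qquad b(x)\le1,\qquad a(x)=1+(1-x)\,\delta(x).\tag{2}$$
This is our only use of monotonicity. Together with Lemma 2, the next lemma shows that $\Delta$ is large once $n$ is well above $N^*(f)$.

**Lemma 3.** *For $n\ge3$,* $\;nH\le\Delta+2\sqrt\Delta+5$.

*Proof.* By Equation (2), $(\sqrt f-1)^2\le(f-1)^2\le\delta^2$, so $I$ contributes at most $\Delta$ to $nH$.

Outside $I$ we use $(\sqrt f-1)^2\le f+1$. The two end intervals, including the atom, contribute at most
$$nF(1/n)+b(1-1/n)+2\le nF(1/n)+3.$$
The average of $\delta^2$ over $[\frac1n,\frac2n]\subseteq I$ is at most $\Delta$, so $\delta(x)\le\sqrt\Delta$ for some $x$ in this interval. For that $x$,
$$nF(1/n)\le 2a(x)\le2+2\sqrt\Delta.\qquad\square$$

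### 4.3 Proof of competitiveness

One moment bound serves both the uniform and the non-uniform case.

**Lemma 4.** $E[T]=\Delta$ *and* $\sqrt{E[T^2]}\le\Delta+\sqrt{8k+4\Delta}$.

*Proof.* The estimates $\delta_1$ and $\delta_2$ are bounded on $I$, independent, and identically distributed with mean $\delta$. Hence $E[T]=\Delta$. Letting $K(x,y)=n\,\mathrm{cov}(\delta_1(x),\delta_1(y))$, we also get
$$E[T^2]=\iint_{I^2}\big(nE[\delta_1(x)\delta_1(y)]\big)^2=\iint_{I^2}\big(n\,\delta(x)\delta(y)+K(x,y)\big)^2 .$$
The function $n\,\delta(x)\delta(y)$ has norm $\Delta$ in $L^2(I^2)$. By the triangle inequality, it suffices to show that $\iint_{I^2}K^2\le8k+4\Delta$.

For $x\le y$, the indicators of $X\le x$ and $X\le y$ have covariance $F(x)(1-F(y))$, so
$$0\le K(x,y)=\frac{a(x)\,b(y)}{(1-x)\,y}\le\frac{a(x)}{(1-x)\,y}.$$
Using the symmetry of $K$ and $\int_x^1y^{-2}dy=\frac{1-x}{x}$, and then $a^2\le2+2(1-x)^2\delta^2$ from Equation (2),
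$$\iint_{I^2}K^2\le2\int_I\frac{a(x)^2}{x(1-x)}\,dx\le4\int_I\frac{dx}{x(1-x)}+4\int_I\frac{\delta(x)^2}{x}\,dx\le8\ln n+4\Delta,$$
where the last step uses $1/x\le n$ on $I$. $\square$

**Theorem 5.** *Let $f\ne u$ be monotone. If $2n\ge1000\,N^*(f)\sqrt k$, then $t_s$ separates $f$ from $u$ with $2n$ samples.*

*Proof.* **Uniform case:** Here $\Delta=0$, so $E[T^2]\le8k$ and $P(T>5\sqrt k)\le\frac8{25}<\frac13$.

**Non-uniform case:** Let $D=50\sqrt k\ge500$. By Lemmas 3 and 2,
$$\Delta+2\sqrt\Delta+5\ge\frac n{9N^*(f)}\ge\frac{10}9D\ge D+2\sqrt D+5,$$
hence $\Delta\ge D$. It follows that the threshold $5\sqrt k$ is at most $\Delta/10$, and that
$$\frac{8k+4\Delta}{\Delta^2}\le\frac8{2500}+\frac4{500}<\frac1{81}.$$
Lemma 4 now gives $\mathrm{var}[T]\le\big((\frac{10}9)^2-1\big)\Delta^2<\Delta^2/4$. By Chebyshev's inequality,
$$P(T\le5\sqrt k)\le\frac{\Delta^2/4}{(9\Delta/10)^2}=\frac{25}{81}<\frac13.\qquad\square$$

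Write $N=N^*(f)$. Since $n/\sqrt k$ increases with $n$, the hypothesis of Theorem 5 holds for all $n\ge10^4N\sqrt{\ln (2N)}$. This proves the upper bound. As $N\to\infty$, the theorem gives $N^{t_s}(f)\le(1000+o(1))\,N\sqrt{\ln N}$.

## 5 LOWER BOUND

We construct decreasing distributions that the genie separates from $u$ with $\Theta(n/\sqrt{\log n})$ samples, while no single test separates all of them from $u$ with $n$ samples.

Let $n\ge4$ and $m=\lfloor\sqrt{\log_4n}\rfloor$. For $1\le j\le m^2$, define the step
$$\phi_j(x)\stackrel{\text{def}}{=}\frac{2^j}{5\sqrt n}\Big(1_{[0,4^{-j})}(x)-4^{-j}\Big),$$
which is non-increasing and has integral $0$. Direct integration gives
$$g_{ij}\stackrel{\text{def}}{=}n\int_0^1\phi_i\phi_j=\frac{2^{-|i-j|}-2^{-i-j}}{25},$$
and hence
$$g_{ij}=g_{ji}\ge0,\qquad g_{ii}\ge\frac3{100},\qquad\sum_jg_{ij}\le\frac3{25}.\tag{3}$$

Split $\{1,\dots,m^2\}$ into $m$ blocks of size $m$. Let $\mathcal S$ be the collection of sets consisting of exactly one index from each block. For $J\in\mathcal S$, let
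$$f_J\stackrel{\text{def}}{=}1+\sum_{j\in J}\phi_j.$$
Since $2^{m^2}\le\sqrt n$, we have $|f_J-1|\le\sum_{j\le m^2}2^j/(5\sqrt n)\le\frac25$. Thus $f_J$ is a decreasing density. We first determine what it costs the genie.

**Lemma 6.** *For every $J\in\mathcal S$,*
$$\frac n{2m}\le N^*(f_J)\le\Big\lceil\frac{500\,n}m\Big\rceil.$$

*Proof.* By Equation (3), $n\int(f_J-1)^2=\sum_{i,j\in J}g_{ij}$ lies between $\frac{3m}{100}$ and $\frac{3m}{25}$. Furthermore,
$$H=\int\frac{(f_J-1)^2}{(\sqrt{f_J}+1)^2},$$
and the denominator lies between $1$ and $5$. Hence $\frac{3m}{500n}\le H\le\frac{3m}{25n}$, and Lemma 2 gives the claim. $\square$

**Theorem 7.** *For every test $t$ and every $n\ge4$, there is a $J\in\mathcal S$ such that $t$ does not separate $f_J$ from $u$ with $n$ samples. Consequently, as $n\to\infty$, we have $N^*(f_J)\to\infty$ and*
$$N^t(f_J)>n=\Omega\Big(N^*(f_J)\sqrt{\log N^*(f_J)}\Big).$$

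*Proof.* Let $J$ and $J'$ be independent and uniform over $\mathcal S$. The density of $n$ samples from the random distribution $f_J$ is $L(x_1,\dots,x_n)=E_J\prod_{r=1}^nf_J(x_r)$, and
$$\int L^2=E_{J'}E_J\Big(\int_0^1f_Jf_{J'}\Big)^n.$$

Fix $J'$ and let $s_i=\sum_{j\in J'}g_{ij}$, so that $\int f_Jf_{J'}=1+\frac1n\sum_{i\in J}s_i$. By Equation (3), $0\le s_i\le1$ and $\sum_is_i\le\frac{3m}{25}$. The indices of $J$ are chosen independently, one from each block $B$, and $e^s\le1+2s$ on $[0,1]$. Therefore
$$E_J\Big(\int_0^1f_Jf_{J'}\Big)^n\le E_J\prod_{i\in J}e^{s_i}\le\prod_B\Big(1+\frac2m\sum_{i\in B}s_i\Big)\le e^{6/25}<\frac{13}9.$$

Averaging over $J'$, we obtain $\big(\int|L-1|\big)^2\le\int L^2-1<\frac49$. By Equation (1), the error of $t$ under $u$ and its average error under the $f_J$ sum to more than $\frac23$. Hence $t$ fails to separate some $f_J$ from $u$.

Finally, Lemma 6 gives $N^*(f_J)=\Theta(n/\sqrt{\log n})$, so $n=\Theta\big(N^*(f_J)\sqrt{\log N^*(f_J)}\big)$, with absolute constants. $\square$
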